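# The Round Complexity of Differentially Private Federated Newton Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds are needed to minimize a strongly convex loss with Lipschitz Hessian when $n$ clients keep their records differentially private from the server. Let $\mu$ be the strong convexity modulus, $L_2$ the Hessian Lipschitz constant, $\Delta$ the initial gap, $\Lambda=\mu^3/L_2^2$ and $Q=\Delta/\Lambda$. We give an algorithm with compressed uplink messages that reaches any accuracy $\alpha$ above an explicit noise floor in $\log_2\log_2(2+\Lambda/\alpha)+O(Q^{1/7})$ rounds. Huo et al. (2024) stated a guarantee with $Q^{1/4}$ in place of $Q^{1/7}$. For long enough messages, our utility loss is smaller than their unsparsified bound by a factor $nQ^{1/4}$, and we show that their sparsified bound fails. Conversely, for $n\ge2$, every private protocol needs $\log_2\log_2(\Lambda/\alpha)+Q^{1/7}/6-10$ rounds, once $\delta$ is small and the dimension exceeds a polynomial in this number times the logarithm of the sample size. The lower bound allows unlimited local computation and messages of unlimited length. Thus the exponent $1/7$ and the coefficient of the double logarithm are both exact.

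## 1. Introduction

In federated learning (FL), clients fit a common model by exchanging messages with a server. Each round of synchronization is slow, which makes second-order methods attractive. Without privacy, their oracle complexity is well understood. Cubic regularization gives global convergence (Nesterov and Polyak, 2006). The acceleration of Monteiro and Svaiter (2013), refined by Carmon et al. (2022) and Kovalev and Gasnikov (2022), matches the oracle lower bounds of Arjevani et al. (2019). Agafonov et al. (2026) recently obtained the optimal rate for convex problems with stochastic gradients and Hessians.

Messages can also expose records, so one asks that they satisfy differential privacy (DP). Without a trusted server, Lowy and Razaviyayn (2023) obtained near-optimal utility by accelerated gradient methods, and Gao et al. (2024) extended this to heterogeneous population risk. Their round counts grow polynomially with the smoothness constant. Centralized private Newton methods are due to Avella-Medina et al. (2023) and Ganesh et al. (2023). Auddy et al. (2026) use a private federated Newton step for identically distributed clients.

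The closest work is Huo et al. (2024), who combine the method of Ganesh et al. with random sparsification in FL. Their main theorem states a round count of order $Q^{1/4}$ plus a double logarithm. Its utility loss grows with the number of rounds and does not improve with the number of clients.

Less is known about how many rounds are necessary. Oracle lower bounds do not apply, since a client knows its whole loss function and, without privacy, could upload it in one round. The multi-round bounds of Arjevani and Shamir (2015) and Smith et al. (2017) restrict what an algorithm may compute or query. Dagan and Feldman (2020) treat non-interactive protocols, and Joseph et al. (2020) prove round separations for combinatorial problems. Gao et al. (2024) leave a rigorous round lower bound for their private convex setting as future work.

We give matching upper and lower bounds for the problem of Huo et al. Table 1 compares the results.

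**Table 1.** Here $\eta^2=d\log(1/\delta)/(nm^2\varepsilon^2)$, with $m$ records per client, and $\kappa=L_1/\mu$. In the first two rows $L_1$ bounds a spectral norm, and in the others a Frobenius norm. Our message lengths omit an additive $\log(1/\delta)$.

| Work | Utility loss in units of $\eta^2/\mu$ | Rounds | Numbers per message |
|---|---|---|---|
| Ganesh et al. (2023), $n=1$ | $\tilde O(Q^{1/4}(L_0+L_1D)^2)$ | $O(Q^{1/4}+\log\log)$ iterations | centralized |
| Lowy and Razaviyayn (2023) | $\tilde O(L_0^2)$ | $\tilde O(\sqrt\kappa)$ | $d$ |
| Huo et al. (2024), as stated for $k=d$ | $\tilde O(nQ^{1/4}(L_0+L_1D)^2)$ | $O(Q^{1/4}+\log\log)$ | $d$ |
| Theorem 2(a) | $O((L_0+L_1D)^2)$, and $O(L_0^2)$ for large $m$ | $\log_2\log_2+\,O(Q^{1/7})$ | $O(\min\{d^2,\varepsilon^2m^2/\log(1/\delta)\})$ |
| Theorem 2(b) | $O(L_0^2)$ | $\tilde O(Q^{1/7}+\sqrt\kappa/n^{1/4}+(\kappa\eta)^{2/3})$ | $O(d)$ |
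| Theorem 3 (lower bound) | any loss $\alpha\le\Lambda/2$ | $\log_2\log_2+\,Q^{1/7}/6-10$ | unlimited |

The contributions are the following.

1. We give a private accelerated Newton method whose clients upload noisy linear sketches (**Algorithm 1**, **Theorem 1**). It needs no coordinatewise bounds on derivatives.
2. We prove a utility bound that gains a factor $n$ and pays no factor for the number of rounds, while lowering the exponent of $Q$ from $1/4$ to $1/7$ (**Theorem 2**).
3. We prove a matching round lower bound for all private protocols (**Theorem 3**).

Section 2 formulates the problem and Section 3 presents the algorithm. Sections 4 and 5 analyze privacy and convergence, Section 6 gives the lower bound, and Section 7 concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For random $Y$, put $\|Y\|_{(p)}=(\mathbb E\|Y\|^p)^{1/p}$. The space $\mathbb S^d$ of symmetric matrices carries the Frobenius inner product, with norm $\|\cdot\|_F$. We write $\Pi_{\mathcal X}$ for Euclidean projection, $\mathcal N_{\mathcal X}(u)$ for the normal cone, $(\cdot)_+$ for the positive part of a number or symmetric matrix, and $\mathrm{TV}$ for total variation distance. The letter $C$ denotes absolute constants that may change between occurrences.

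## 2. Preliminaries and Problem Formulation

### 2.1 Basic Setup

Client $i\in[n]$ holds arbitrary records $\zeta_i^{(1)},\dots,\zeta_i^{(m)}$. The task is
$$\min_{x\in\mathcal X}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1m\sum_{j=1}^ml(x,\zeta_i^{(j)}).$$
Let $x^*$ be the minimizer and $f^*=f(x^*)$.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D$. Each $l(\cdot,\zeta)$ is twice differentiable near $\mathcal X$. On $\mathcal X$, its Hessian is $L_2$-Lipschitz in spectral norm, and
$$\|\nabla l\|\le L_0,\qquad \nabla^2l\succeq\mu I,\qquad\|\nabla^2l-\mu I\|_F\le L_1 .$$

Assumptions 1 and 2 of Huo et al. imply this one. They also require $\mathcal X$ to be a box, and they bound each gradient coordinate by $L_0/\sqrt d$ and each Hessian row by $L_1/\sqrt d$.

A point $x_0\in\mathcal X$ and a bound $\Delta\ge f(x_0)-f^*$ are given. Put
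$$\Lambda=\mu^3/L_2^2,\qquad Q=\Delta/\Lambda,\qquad\kappa=L_1/\mu .$$
We assume $Q\ge1$, which can be arranged by enlarging $L_2$.

### 2.2 Newton Methods with Cubic Regularization

For $x,x+s\in\mathcal X$, the Taylor bounds are (Nesterov and Polyak, 2006)
$$\begin{aligned}
&f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\tfrac12\langle\nabla^2f(x)s,s\rangle+\tfrac{L_2}6\|s\|^3,\\
&\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\tfrac{L_2}2\|s\|^2 .
\end{aligned}\tag{1}$$
In the algorithm of Huo et al., each client privately minimizes a local cubic model and uploads $k$ coordinates of its step. Their Theorem 2 states that
$$\mathbb Ef(x_T)-f^*=\tilde O\Big(\frac{k\log(1/\delta)(L_0+L_1D)^2}{\varepsilon^2m^2\mu}Q^{1/4}\Big)
\quad\text{for}\quad T=\Theta\Big(Q^{1/4}+\log\log\frac{\varepsilon m}{\sqrt{k\log(1/\delta)}}\Big).\tag{2}$$

**Remark 1.** Statement (2) needs correction. Its two step-size conditions are compatible only when the bound is $\Omega(L_0D)$, a loss that every feasible point achieves. Moreover, no step size gives (2) in general when $k\ll d$.

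To see this, take $\mathcal X=[-d^{-1/2},d^{-1/2}]^d$ and $l(x,\zeta)=\frac12\|x-\zeta\|^2$ for $\zeta\in\mathcal X$. Their assumptions hold with $\mu=L_2=1$, $L_0=D=2$ and $L_1=\sqrt d$. Let $x_0=0$ and let every record equal $d^{-1/2}(1,\dots,1)$. A round changes at most $nk$ coordinates, so
$$f(x_T)-f^*\ge\tfrac12(1-nkT/d).$$
For fixed $n,k,\varepsilon,\delta$ and $m=d\to\infty$, this tends to $1/2$, while the bound in (2) tends to zero.

### 2.3 Threat Model and DP

**Definition 1 (Protocol).** In each round, every client sends a message. It is a measurable function of the client's records, its private coins, the public coins, and all messages of earlier rounds. The transcript $\mathcal T_t$ consists of the public coins, which include those of the server, and the messages of the first $t$ rounds. A $T$-round protocol outputs a point of $\mathcal X$ determined by $\mathcal T_T$.

**Definition 2 (DP).** A protocol is $(\varepsilon,\delta)$-DP if its transcripts on any two datasets differing in one record satisfy
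$$\mathbb P\{\mathcal T_T\in\mathcal O\}\le e^\varepsilon\,\mathbb P\{\mathcal T_T'\in\mathcal O\}+\delta$$
for every measurable $\mathcal O$.

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/e$.

**Lemma 1 (Mironov, 2017).** For $\beta>1$, let $R_\beta(P\|P')=\int(dP/dP')^\beta dP'$.

1. For $P=N(a,\sigma^2I)$ and $P'=N(a',\sigma^2I)$, we have $R_\beta=\exp(\beta(\beta-1)\|a-a'\|^2/(2\sigma^2))$.
2. Under adaptive composition, uniform bounds on the conditional values of $R_\beta$ multiply.
3. For every event $\mathcal O$, $P(\mathcal O)\le(R_\beta/\delta)^{1/(\beta-1)}P'(\mathcal O)+\delta$.

### 2.4 Problem Statement

We address three questions.

- (a) Which utility loss is achievable with messages of a given length?
- (b) How few rounds achieve it?
- (c) Can any other private protocol use fewer?

## 3. Main Algorithm

Replacing $f(x)$ by $f(\mu x/L_2)/\Lambda$ makes $\mu=L_2=\Lambda=1$ and $\Delta=Q$. The algorithms and Lemma 3 use these units. The theorems are invariant under this rescaling.

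Fix an integer $k\ge\log(1/\delta)$. Data are accessed only through $\mathrm{Query}(y,w)$, given as Algorithm 3. A query takes one round, spends a share $w$ of the privacy budget, and returns estimates $(\hat g,\hat H)$ of the gradient and Hessian at $y$.

For a target $\alpha\in(0,\Delta]$, define the thresholds
$$B_0=2\Delta,\qquad B_{j+1}=\max\{\alpha/2,\ \min\{B_j/2,\,8B_j^2\}\}.$$
Let $J$ be the first index with $B_J=\alpha/2$. For $0\le j<J$, put
$$q_j=(B_J/B_{j+1})^{1/12},\qquad w_j=\frac{q_j}{38}+\frac1{2J},\qquad N_j=20\lceil B_j^{1/7}\rceil .$$
Every decrease of the threshold except the last is by a factor of at least two. Hence
$$\sum_jq_j\le1+(1-2^{-1/12})^{-1}<19,\qquad\sum_jw_j\le1,\qquad J\le\Gamma:=\lceil\log_2(4\Delta/\alpha)\rceil.\tag{3}$$

**Algorithm 1 (Private accelerated Newton).** Set $x=z=x_0$. For $j=0,\dots,J-1$, run one of the following stages. Then output $x$.

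- *Accelerated stage*, if $B_j>1/16$. Set $(x,z)\leftarrow\mathrm{TRSolver}(x,z,B_j,N_j,w_j)$.
- *Newton stage*, otherwise. Obtain $(\hat g,\hat H)=\mathrm{Query}(x,w_j)$ and put $r=\sqrt{2B_j}$. Set $x\leftarrow x+s$, where $s$ minimizes
$$\phi(s)=\langle\hat g,s\rangle+\tfrac12\langle\hat Hs,s\rangle+\tfrac16\|s\|^3\quad\text{subject to }x+s\in\mathcal X,\ \|s\|\le r .$$

**Algorithm 2 ($\mathrm{TRSolver}(x,z,B,N,w)$).** Put $\theta=4/N$, $\lambda=1/(16\theta^2)$ and $r=4\sqrt{\theta^3B}$. Repeat the following $N$ times, then return $(x,z)$.

1. Set $y=(1-\theta)x+\theta z$ and $(\hat g,\hat H)=\mathrm{Query}(y,w/(2N))$.
2. Let $s$ minimize $\langle\hat g,s\rangle+\frac12\langle(\hat H+\lambda I)s,s\rangle$ subject to $y+s\in\mathcal X$ and $\|s\|\le r$. Put $u=y+s$.
3. Take $\lambda'\ge\lambda$, with $\lambda'=\lambda$ if $\|s\|<r$, such that $\mathbf n:=-\hat g-(\hat H+\lambda'I)s\in\mathcal N_{\mathcal X}(u)$. Put $\gamma=\lambda/\lambda'$.
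4. Obtain a fresh gradient $\hat g'$ from $\mathrm{Query}(u,w/(2N))$, and put $\hat v=\hat g'+\mathbf n$.
5. Set $x\leftarrow(1-\gamma)x+\gamma u$ and $z\leftarrow\Pi_{\mathcal X}[(1-\gamma\theta)z+\gamma\theta(u-\hat v)]$.

Step 3 is the optimality condition for step 2. The multiplier exists because $s=0$ is feasible and satisfies the ball constraint strictly. All subproblems are strongly convex and are solved by the server.

**Algorithm 3 ($\mathrm{Query}(y,w)$).** Client $i$ releases two statistics $a_i\in\mathbb V$, given by
$$(a_i,\mathbb V,L)=(\nabla f_i(y),\mathbb R^d,L_0)\quad\text{and}\quad(a_i,\mathbb V,L)=(\nabla^2f_i(y)-\mu I,\mathbb S^d,L_1).$$
For each, put $\sigma^2=48L^2\log(1/\delta)/(m^2\varepsilon^2w)$ and use fresh independent randomness.

- If $k\ge\dim\mathbb V$, the client sends $\hat a_i=a_i+\sigma G_i$, with a private standard Gaussian $G_i\in\mathbb V$.
- Otherwise, let $G_{i1},\dots,G_{ik}\in\mathbb V$ be public standard Gaussians. The client sends $b_{ih}=\langle G_{ih},a_i\rangle+\sqrt k\,\sigma z_{ih}$ for $h\in[k]$, with private $z_{ih}\sim N(0,1)$. The server forms $\hat a_i=\frac1k\sum_hb_{ih}G_{ih}$.

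The server returns $\hat g=\frac1n\sum_i\hat a_i$ from the first statistic and $\hat H=\mu I+(\frac1n\sum_i\hat a_i)_+$ from the second. Each client sends at most $2k$ real numbers.

**Remark 2.** Algorithm 2 is a Monteiro–Svaiter scheme with ball-constrained steps (Carmon et al., 2020) and the momentum damping of Carmon et al. (2022). Agafonov et al. (2026) combine this damping with a fresh stochastic gradient, as in step 4. The exponent $1/7$ comes from that literature. What is needed here in addition is to spend one privacy budget across the global and the quadratically convergent phases while losing only a constant factor in expected error.

## 4. Privacy Analysis

**Theorem 1.** Under Assumption 1, any adaptive sequence of queries with prescribed shares summing to at most one is $(\varepsilon,\delta)$-DP. In particular, Algorithm 1 is $(\varepsilon,\delta)$-DP. The guarantee for a client persists if the other clients reveal their records and coins.

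*Proof.* See Appendix B.

To describe the accuracy of a query, put
$$\eta^2=\frac{d\log(1/\delta)}{nm^2\varepsilon^2},\qquad\rho_0=\frac d{nk}\mathbf 1\{k<d\},\qquad\rho_1=\frac d{nk}\mathbf 1\Big\{k<\frac{d(d+1)}2\Big\},$$
and $\eta_0^2=\eta^2+\rho_0$, $\eta_1^2=\eta^2+\rho_1$.

**Lemma 2.** Conditionally on the past, $\mathrm{Query}(y,w)$ satisfies $\mathbb E\hat g=\nabla f(y)$ and $\hat H\succeq\mu I$. For every $p\ge2$,
$$\|\hat g-\nabla f(y)\|_{(p)}\le CpL_0\sqrt{\eta^2/w+\rho_0},\qquad\|\hat H-\nabla^2f(y)\|_{(p)}\le CpL_1\sqrt{\eta^2/w+\rho_1}.$$

*Proof.* See Appendix A.

**Remark 3.** Shorter messages have lower sensitivity, and this cancels the noise amplification caused by decoding. The privacy and compression errors therefore add. Chen et al. (2023) established this effect for mean estimation, and noisy random projections go back at least to Kenthapadi et al. (2013). The Hessian error involves $d$ rather than $d^2$ because it is measured in spectral norm.

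## 5. Convergence Analysis

The *potential* of a Newton stage is $f(x)-f^*$. That of an accelerated stage is
$$\Phi(x,z)=f(x)-f^*+\tfrac12\|z-x^*\|^2.$$
We measure the noise in a Newton stage and in one iteration of Algorithm 2 by, respectively,
$$\begin{aligned}
\chi&=\|\hat g-\nabla f(x)\|+\|\hat H-\nabla^2f(x)\|\min\{r,D\},\\
\chi&=\|\hat g-\nabla f(y)\|+\|\hat g'-\nabla f(u)\|+\big(\|\hat H-\nabla^2f(y)\|-\lambda/8\big)_+\min\{r,D\}.
\end{aligned}$$

**Lemma 3.** Consider a stage with threshold $B$, started from a fixed state with potential $V$. Let $V^+$ be its final potential, and let $\nu\le B$.

- For a Newton stage, suppose $\|\chi\|_{(4)}^2\le\nu$, and put $B^+=8B^2$.
- For an accelerated stage, suppose $N\ge20\lceil B^{1/7}\rceil$ and $\|\chi\|_{(4)}^2\le N\nu$ conditionally on the past in each iteration, and put $B^+=B/2$.

Then $\mathbb EV^+\le V+C\nu$. If $V\le B$, then also $V^+\le\frac34B^++Z$ for some $Z\ge0$ with $\|Z\|_{(2)}\le C\nu$.

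*Proof.* See Appendix C.

For very noisy Hessians we also use a *conservative schedule*. It sets $B_{j+1}=\max\{\alpha/2,B_j/2\}$, makes every stage accelerated, and raises each $N_j$ to at least
$$N_{\min}=\big\lceil C_2\Gamma\big((\kappa\eta)^{2/3}+(\kappa^2\rho_1)^{1/4}\big)\big\rceil,$$
where $C_2$ is a large absolute constant. Both (3) and Theorem 1 still apply.

**Theorem 2.** There is an absolute constant $C$ such that the following holds under Assumption 1, for every $\alpha\in(0,\Delta]$.

**(a)** Suppose $\alpha\ge C\alpha_*$, where
$$\alpha_*=\frac{L_0^2\eta_0^2}\mu+\min\Big\{\frac{L_1^2D^2\eta_1^2}\mu,\ (\kappa\eta_1)^3\Delta\Big\}.$$
Then Algorithm 1 outputs $x$ with $\mathbb Ef(x)-f^*\le\alpha$, and its number of rounds satisfies
$$T\le\log_2\log_2(2+\Lambda/\alpha)+CQ^{1/7}.$$

**(b)** Suppose only that $\alpha\ge CL_0^2\eta_0^2/\mu$. Then the conservative schedule gives $\mathbb Ef(x)-f^*\le\alpha$ with
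$$T\le C\Big(Q^{1/7}+\Gamma+\Gamma^2\big[(\kappa\eta)^{2/3}+(\kappa^2\rho_1)^{1/4}\big]\Big).$$

*Proof.* See Appendix D.

**Remark 4.** Let $k\ge\min\{d(d+1)/2,\ \varepsilon^2m^2/\log(1/\delta)\}$. Then $\eta_0^2,\eta_1^2\le2\eta^2$, and part (a) gives utility loss
$$O\Big(\frac{d\log(1/\delta)(L_0+L_1D)^2}{n\varepsilon^2m^2\mu}\Big).$$
(If this exceeds $\Delta$, output $x_0$.) This is the bound (2) for $k=d$, divided by $nQ^{1/4}$ and without hidden logarithms. The messages may have more than $d$ entries. As $m\to\infty$, the term $(\kappa\eta_1)^3\Delta$ is of lower order, so $L_1D$ drops out as well.

For any admissible $k$, part (a) attains the utility claimed in (2) once
$$n\ge\max\{d/k,\ d\varepsilon^2m^2/(k^2\log(1/\delta))\}.$$

**Remark 5.** For $k\ge d$, part (b) gives loss $O(L_0^2\eta^2/\mu)$ in every parameter regime, and $\rho_1\le1/n$. With messages of vector size, the term $\sqrt\kappa$ in the round count is thus divided by $n^{1/4}$.

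The loss $L_0^2\eta^2/\mu$ matches the known worst-case lower bounds up to logarithms. These are due to Bassily et al. (2014) for $n=1$, and to Lowy and Razaviyayn (2023) for their class of compositional protocols. Our proofs do not use them.

## 6. Lower Bound

**Theorem 3.** There is an absolute constant $C$ such that the following holds. Let $n\ge2$, $m\ge1$, $\mu,L_2>0$, $\Delta\ge\Lambda$ and $0<\alpha\le\Lambda/2$. Put
$$K=\Big\lfloor\log_2\log_2(\Lambda/\alpha)+\tfrac16Q^{1/7}\Big\rfloor-9 .$$
Suppose that $K\ge1$, $\delta\le1/(10Kmn)$ and $d\ge CK^6\log(Kmn)$. Then there are a box $\mathcal X\subset\mathbb R^d$ centered at $x_0=0$ and a loss satisfying Assumption 1 with the following property. Every $(\varepsilon,\delta)$-DP protocol that achieves $\mathbb Ef(x)-f^*\le\alpha$ on all datasets with $f(x_0)-f^*\le\Delta$ uses at least $K$ rounds.

In the units $\mu=L_2=1$, the constants $L_0,L_1,D$ of this instance are bounded by a fixed polynomial in $K$.

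*Proof.* See Appendix E.

**Remark 6.** On this instance, Theorem 2(a) with uncompressed messages applies as soon as $\eta^2\le\alpha/(\Lambda\,\mathrm{poly}(K))$. Theorem 3 remains valid for sample sizes exponential in $d/K^6$. In the common range, the two theorems give
$$\tfrac16Q^{1/7}-10\ \le\ T_{\rm opt}-\log_2\log_2(\Lambda/\alpha)\ \le\ CQ^{1/7}$$
for the optimal number of rounds $T_{\rm opt}$. The condition $n\ge2$ is necessary, because a single client can run a private solver locally.

**Remark 7.** The proof uses a cubic chain similar to that of Arjevani et al. (2019), with alternate links held by two teams as in Arjevani and Shamir (2015). We hide the chain among decoys, so that finding its last link solves a pointer-chasing problem (Nisan and Wigderson, 1993). Joseph et al. (2020) used pointer chasing for local DP.

Approximate DP permits the release of a table shared by many records. We therefore distribute each pointer over the records in the staircase pattern of Boneh and Shaw (1998). The use of such fingerprinting codes against DP is due to Bun et al. (2014).

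## 7. Conclusion and Future Work

In the range of Remark 6, private federated minimization needs as many rounds, up to the constant multiplying $Q^{1/7}$, as an accelerated Newton method uses. Neither local computation nor longer messages can reduce this number further.

We have not determined the optimal dependence on $k$, nor whether the last two terms of Theorem 2(b) are necessary. The exponent $6$ in the dimension requirement of Theorem 3 has not been optimized.

## Appendix A. Supporting Lemmas

We use two standard inequalities.

**Lemma 4.**

1. A standard Gaussian $G$ in $\mathbb R^d$ or $\mathbb S^d$ satisfies $\|G\|_{(p)}\le C\sqrt{dp}$ for $p\ge2$ (Vershynin, 2018, Chapters 3 and 4).
2. Real martingale differences $M_t$ satisfy $\|\max_t|\sum_{i<t}M_i|\|_{(4)}^2\le C\|\sum_tM_t^2\|_{(2)}$ (Burkholder, 1973).

**Proof of Lemma 2.** Let $E=\frac1n\sum_i(\hat a_i-a_i)$, which has mean zero. Without sketching, $E$ has the law of $\sigma G/\sqrt n$. With sketching,
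$$nkE=Y+\sqrt k\,\sigma\sum_{i,h}z_{ih}G_{ih},\qquad Y=\sum_{i,h}\big(\langle G_{ih},a_i\rangle G_{ih}-a_i\big).$$

Suppose that $c_{ih}$ are centered real Gaussians of variance at most $c^2$, independent of the $G_{ih}$. Then $\sum c_{ih}G_{ih}$ has the law of $(\sum c_{ih}^2)^{1/2}G$. The triangle inequality in $L^{p/2}$ and Lemma 4 give
$$\Big\|\sum c_{ih}G_{ih}\Big\|_{(p)}\le Cpc\sqrt{nkd}.\tag{4}$$
This bounds the second sum.

By Jensen's inequality, $\|Y\|_{(p)}\le\|Y-Y'\|_{(p)}$ for an independent copy $Y'$. The variables $U=(G+G')/\sqrt2$ and $V=(G-G')/\sqrt2$ are independent standard Gaussians, and
$$\langle G,a\rangle G-\langle G',a\rangle G'=\langle U,a\rangle V+\langle V,a\rangle U .$$
Since $\|a_i\|_{\mathbb V}\le L$, two applications of (4) give $\|Y\|_{(p)}\le CpL\sqrt{nkd}$. In both cases, therefore,
$$\|E\|_{(p)}\le Cp\sqrt{d/n}\,\big(\sigma+Lk^{-1/2}\mathbf 1\{k<\dim\mathbb V\}\big).$$
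We have $\sigma^2d/n=48L^2\eta^2/w$, which gives the gradient bound.

For the Hessian, $A=\nabla^2f(y)-\mu I\succeq0$. The negative part of $A+E$ thus has norm at most $\|E\|$, so $\|(A+E)_+-A\|\le2\|E\|$. ∎

## Appendix B. Proof of Theorem 1

Put $\ell=\log(1/\delta)$ and $\beta=1+2\ell/\varepsilon\le3\ell/\varepsilon$. Change one record of client $i$, and condition on the past transcript. A released statistic moves from $a$ to $a'$, with $\|a-a'\|_{\mathbb V}\le2L/m$. Hence
$$t:=\beta(\beta-1)\|a-a'\|_{\mathbb V}^2/\sigma^2\le\ell w/2\le k/2 .$$

An unsketched release has $R_\beta=e^{t/2}$. For a sketched release, regard the fresh vectors $G_{ih}$ as part of the output. Their law does not depend on the data, so
$$R_\beta=\mathbb E\exp\Big(\frac{\beta(\beta-1)}{2k\sigma^2}\sum_{h=1}^k\langle G_{ih},a-a'\rangle^2\Big)=(1-t/k)^{-k/2}\le e^t .$$

Given the past, the other clients' messages and coins have the same law on both datasets. A query contains two releases by client $i$, so it contributes a factor of at most $e^{\ell w}$. The whole transcript has $R_\beta\le e^\ell$. Lemma 1 now gives privacy parameter $2\ell/(\beta-1)=\varepsilon$. The shares used by Algorithm 1 sum to at most one by (3). ∎

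## Appendix C. Proof of Lemma 3

**Newton stage.** The model $\phi$ is $1$-strongly convex and $\phi(0)=0$. Its constrained minimizer therefore satisfies $\phi(s)\le-\frac12\|s\|^2$. By (1),
$$V^+-V\le\phi(s)+\chi\|s\|\le\chi^2/2,$$
which proves the first assertion.

If $V\le B$, then $\|x^*-x\|\le r$, so $x^*-x$ is feasible. Optimality gives $\langle\nabla\phi(s),x+s-x^*\rangle\le0$. With strong convexity of $f$, this yields
$$V^+\le\langle\nabla f(x+s)-\nabla\phi(s),x+s-x^*\rangle-\tfrac12\|x+s-x^*\|^2\le\tfrac12\|\nabla f(x+s)-\nabla\phi(s)\|^2 .$$
By (1), the last norm is at most $\|s\|^2+\chi\le2B+\chi$. Thus $V^+\le4B^2+\chi^2$, and we take $Z=\chi^2$.

**One accelerated iteration.** The condition on $N$ gives $\theta\le1/5$ and $\theta^7B\le5^{-7}<2^{-16}$. Consequently,
$$r\le\lambda/4,\qquad r^2\le B,\qquad\lambda r^2=\theta B .$$
Put $b=\gamma\theta$, $\xi=\hat g'-\nabla f(u)$ and $v=\nabla f(u)+\mathbf n$. Then $\hat v=v+\xi$. Also $v=-\lambda's+e$, where $e=\nabla f(u)-\hat g-\hat Hs$. By (1),
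$$\|e\|+\|\xi\|\le(r/2+\lambda/8)\|s\|+\chi\le\tfrac\lambda4\|s\|+\chi .\tag{5}$$

Since $\mathbf n\in\mathcal N_{\mathcal X}(u)$, every $x'\in\mathcal X$ satisfies
$$f(u)\le f(x')+\langle v,u-x'\rangle-\tfrac12\|u-x'\|^2.$$
Apply this with $x'=x$ and weight $\gamma-b$, and with $x'=x^*$ and weight $b$. As $f(x^+)\le(1-\gamma)f(x)+\gamma f(u)$, we obtain
$$f(x^+)-f^*\le(1-b)(f(x)-f^*)+\langle v,(\gamma-b)(u-x)+b(u-x^*)\rangle-\tfrac b2\|u-x^*\|^2 .$$

The point $z^+$ minimizes over $\mathcal X$ the $1$-strongly convex function
$$b\langle\hat v,\cdot\rangle+\tfrac b2\|\cdot-u\|^2+\tfrac{1-b}2\|\cdot-z\|^2.$$
Since $b\le1/2$, we have $b\langle\hat v,z-z^+\rangle-\frac{1-b}2\|z^+-z\|^2\le b^2\|\hat v\|^2$. Comparing $z^+$ with $x^*$ therefore gives
$$\tfrac12\|z^+-x^*\|^2\le\tfrac{1-b}2\|z-x^*\|^2+\tfrac b2\|u-x^*\|^2+b\langle\hat v,x^*-z\rangle+b^2\|\hat v\|^2 .$$

Add the two bounds and use $(\gamma-b)(u-x)+b(u-z)=\gamma s$. With $M=b\langle\xi,x^*-z\rangle$,
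$$\Phi^+\le(1-b)\Phi+\gamma\langle v,s\rangle+b^2\|\hat v\|^2+M .$$
From (5), $\gamma\le1$ and $\gamma\lambda'=\lambda$,
$$\gamma\langle v,s\rangle\le-\tfrac{3\lambda}4\|s\|^2+\chi\|s\|\le-\tfrac\lambda2\|s\|^2+16\theta^2\chi^2,$$
$$b^2\|\hat v\|^2\le\theta^2\big(\tfrac{5\lambda}4\|s\|+\chi\big)^2\le\tfrac\lambda4\|s\|^2+2\theta^2\chi^2 .$$
If $\gamma=1$, then $b=\theta$. If $\gamma<1$, then $\|s\|=r$ and $\lambda\|s\|^2/4=\theta B/4$. In either case, iteration $t$ satisfies
$$\Phi_{t+1}\le\Phi_t-\theta\min\{\Phi_t,B/4\}+18\theta^2\chi_t^2+M_t .\tag{6}$$

**The whole accelerated stage.** The quantities $b$, $u$ and $z$ are fixed before $\hat g'$ is drawn, so the $M_t$ are martingale differences. The sum $W=18\theta^2\sum_t\chi_t^2$ satisfies $\|W\|_{(2)}\le288\nu$. Summing (6) proves the first assertion.

Now let $\Phi_0\le B$. Put $M^*=\max_t|\sum_{i<t}M_i|$ and $P=\max_t\|\Phi_t\|_{(2)}$. The latter is finite because $\mathcal X$ is compact. Since $M_t^2\le2\theta^2\chi_t^2\Phi_t$, Lemma 4 gives
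$$\|M^*\|_{(4)}^2\le C\nu P.$$
By (6), $\Phi_t\le B+W+M^*$. Using $\nu\le B$, we get $P\le289B+C\sqrt{BP}$, and hence $P\le CB$.

If $\Phi_t\le B/4$ for some $t$, summing (6) from that time gives $\Phi_N\le B/4+W+2M^*$. Otherwise,
$$\Phi_N\le B-N\theta B/4+W+M^*=W+M^*.$$
Finally, $2M^*\le B/8+8(M^*)^2/B$. In both cases $\Phi_N\le3B/8+Z$, where $Z=W+8(M^*)^2/B$ has $\|Z\|_{(2)}\le C\nu$. ∎

## Appendix D. Proof of Theorem 2

We work in the units of Section 3, where $\Delta\ge1$ and $\kappa=L_1$.

**A sufficient condition.** Suppose that stage $j$ satisfies the noise hypothesis of Lemma 3 with
$$\nu_j\le c_1q_j\sqrt{\alpha B_{j+1}},\tag{7}$$
for a small absolute constant $c_1$. Since $\alpha\le2B_{j+1}\le2B_j$, we have $\nu_j/B_j\le\sqrt2c_1q_j\le1$.

Let $V_j$ be the potential at the start of stage $j$, and let $V_J$ be the final gap. Passing from $\Phi$ to $f-f^*$ only lowers the potential. Put $h_j=\mathbb E[V_j\mathbf 1\{V_j>B_j\}]$. Strong convexity gives $V_0\le2\Delta$, so $h_0=0$.

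Condition on the start of stage $j$ and apply Lemma 3, noting that $B^+\le B_{j+1}$.

- If $V_j>B_j$, the conditional mean of $V_{j+1}$ is at most $(1+C\nu_j/B_j)V_j$.
- If $V_j\le B_j$ and $V_{j+1}>B_{j+1}$, then $Z\ge V_{j+1}/4$. Hence $V_{j+1}\le16Z^2/B_{j+1}$.

It follows that
$$h_{j+1}\le(1+C\nu_j/B_j)h_j+C\nu_j^2/B_{j+1}\le(1+Cc_1q_j)h_j+Cc_1^2q_j\alpha .$$
By (3), $h_J\le\alpha/2$ when $c_1$ is small enough. Then $\mathbb EV_J\le B_J+h_J\le\alpha$. It remains to verify (7) and count rounds.

**Part (a).** In every stage $r^2\le2B_j$ and $w_j\ge q_j/38$. By Lemma 2, we may take
$$\nu_j=Cq_j^{-1}\big(L_0^2\eta_0^2+L_1^2\eta_1^2\min\{B_j,D^2\}\big).$$
Suppose $\alpha_*\le c\alpha$ with $c\le1$. Then $L_0^2\eta_0^2\le c\alpha$. Also, either $L_1^2\eta_1^2D^2\le c\alpha$ or $L_1^2\eta_1^2\le(c\alpha/\Delta)^{2/3}$.

We have $B_j^3\le8\Delta^2B_{j+1}$. In an accelerated stage, this follows from $B_j\le2\Delta$ and $B_j\le2B_{j+1}$. In a Newton stage, it follows from $B_j^3\le B_j^2\le B_{j+1}$. In either alternative, therefore,
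$$\nu_j\le Cc^{2/3}q_j^{-1}\alpha^{2/3}B_{j+1}^{1/3}\le Cc^{2/3}q_j\sqrt{\alpha B_{j+1}} .$$
This gives (7) for small $c$.

Accelerated stages have $B_j=2^{1-j}\Delta>1/16$. They use $\sum_j2N_j\le C\Delta^{1/7}$ rounds in total. During the Newton stages, $8B_j$ starts at $1/2$ or less and is squared at each stage until it reaches $4\alpha$. There are at most $\lceil\log_2\log_2(2+1/\alpha)\rceil$ such stages, and each uses one round.

**Part (b).** Let $X=\|\hat H-\nabla^2f(y)\|$, and let $p=C_1\Gamma$ for a large absolute constant $C_1$. Each query in a stage with $N$ iterations has share at least $1/(4\Gamma N)$. By Lemma 2,
$$\|X\|_{(p)}\le Cp\kappa\big(\sqrt{\Gamma N}\,\eta+\sqrt{\rho_1}\big).$$
Since $N\ge N_{\min}$, this is at most $N^2/4096=\lambda/16$ if $C_2$ is large in terms of $C_1$. Hence
$$\mathbb E(X-\lambda/8)_+^4\le(\lambda/8)^{4-p}\,\mathbb EX^p\le2^{-p}\lambda^4 .$$
As $\lambda^2r^2=NB_j/64$, we may take
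$$\nu_j=C\big(q_j^{-1}L_0^2\eta_0^2+2^{-p/2}B_j\big).$$
The first term is bounded as in part (a). For the second, use $2^{-\Gamma}B_j\le\alpha$ and $\alpha\le\sqrt2q_j\sqrt{\alpha B_{j+1}}$. Thus (7) holds for large $C_1$.

The number of rounds is $\sum_j2N_j\le C(\Delta^{1/7}+\Gamma+\Gamma N_{\min})$, which is the stated bound. ∎

## Appendix E. Proof of Theorem 3

By rescaling, take $\mu=1$ and $L_2=102$. Then $\Lambda=102^{-2}$ and $\Delta=Q/102^2$. The remaining notation is local to this appendix.

### E.1 A scalar chain

Define
$$b_0=\sqrt{128\alpha}<1,\qquad b_{i+1}=b_i+2\sqrt{b_0+\dots+b_i}.$$
For $0\le j\le K$, put $a_j=b_{K-j}$ and $c_j=(a_j+\dots+a_K)^{1/2}$. Then $a_{j-1}=a_j+2c_j$. The $c_j$ decrease and $a_K\le c_K$, so
$$a_{j-1}\le Rc_j,\qquad R:=2K+1 .\tag{8}$$

With $\psi(t)=t_+^3/3$, define on $\mathbb R^{K+1}$
$$F(y)=\tfrac12\|y\|^2-c_0^2y_0+\sum_{j=1}^K\psi(y_{j-1}-y_j-c_j).$$
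Setting $c_{K+1}=0$, we have $\partial_jF(a)=a_j-c_j^2+c_{j+1}^2=0$. Thus $a$ minimizes $F$. We claim that
$$\tfrac12\|a\|^2\le F(0)-F(a)\le c_0^2a_0\le\Delta .\tag{9}$$
The first inequality is strong convexity. The second follows from $F(0)=0$ by dropping nonnegative terms.

For the third, let $i_0$ be the first index with $b_{i_0}>1$. For $i<i_0$ we have $b_{i+1}\ge3b_i$. Hence $b_0+\dots+b_i\le\frac32b_i$ and $b_{i+1}\le4\sqrt{b_i}$. It follows that $b_{i_0}\le4$ and
$$1/16<b_{i_0}/16\le(b_0/16)^{2^{-i_0}}.$$
Therefore $i_0>\log_2\log_2(2/\alpha)-3$. With $t=\lfloor Q^{1/7}/6\rfloor$, this gives $K\le i_0+t-6$.

If $t=0$, then $a_0=b_K\le3^{-5}$, and $c_0^2a_0\le\frac32\,3^{-10}\le\Delta$.

If $t\ge1$, we use $b_{i_0+s-1}\le4s^3$ for all $s\ge1$. This follows by induction. The partial sum up to index $i_0+s-1$ is at most $\frac32+s^2(s+1)^2$, so the next increment is at most
$$2s(s+1)+3\le4(s+1)^3-4s^3.$$
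Thus $a_0\le4t^3$ and $c_0^2\le6t^4$. We conclude that $c_0^2a_0\le24Q/6^7\le\Delta$, proving (9).

### E.2 The loss

Put $S=4000(Kmn)^3$ and $\omega=1/(8R^2)$. Split $x=(x^0,\dots,x^K)$ into blocks of dimensions $d_j\ge\lfloor d/(K+1)\rfloor$. Let
$$\mathcal X=\{x:\|x^j\|_\infty\le a_j/\sqrt{d_j}\ \text{ for all }j\}.$$

For each word $W\in[S]^{j+1}$, choose a unit vector $v_W\in\{\pm d_j^{-1/2}\}^{d_j}$ such that $|\langle v_W,v_{W'}\rangle|\le\omega$ for distinct words of equal length. For random signs, a given pair fails with probability at most $2e^{-d_j\omega^2/2}$. By a union bound, a choice exists if $d_j>4(K+1)\omega^{-2}\log S$. The hypothesis on $d$ ensures this.

Divide the clients into two teams, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. One team owns the odd layers $j\in[K]$, and the other owns the even layers. Let $n_j$ be the size of the team that owns layer $j$, so that $n/n_j\le3$.

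A record is a tuple $\zeta=(\zeta_1,\dots,\zeta_K)$ of partial maps from $[S]$ to $[S]$. Suppose the last letter $u$ of a word $W\in[S]^j$ lies in the domain of $\zeta_j$. Let $W^+$ be $W$ followed by $\zeta_j(u)$, and define the *link* $e_W\in\mathbb R^d$ by
$$\langle e_W,x\rangle=\langle v_W,x^{j-1}\rangle-\langle v_{W^+},x^j\rangle .$$
With the inner sum taken over these words, set
$$l(x,\zeta)=\tfrac12\|x\|^2-c_0^2\langle v_{(1)},x^0\rangle+\sum_{j=1}^K\frac n{n_j}\sum_W\psi(\langle e_W,x\rangle-c_j).$$
This loss is $1$-strongly convex. We verify the rest of Assumption 1.

Within a layer, $\|e_W\|^2=2$. Distinct words have distinct extensions, so $|\langle e_W,e_{W'}\rangle|\le2\omega$. Call a link *active* at $x\in\mathcal X$ if $\langle e_W,x\rangle>c_j$. If $s$ links of layer $j$ are active, summing them gives
$$sc_j\le\sqrt{2s(1+s\omega)}\cdot\sqrt2\,a_{j-1}.$$
By (8), $s\le4R^2(1+s\omega)$, and hence $s\le1/\omega$.

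For two points $x,x'\in\mathcal X$, at most $2/\omega$ links of a layer are active at either point. Their Gram matrix has norm at most $6$. Since $\psi''$ is $2$-Lipschitz, the Hessian of the weighted layer changes by at most
$$3\cdot6\cdot2\sqrt2\,\|x-x'\|.$$
Layers of equal parity act on disjoint blocks. So $\nabla^2l$ is Lipschitz with constant $72\sqrt2<102$.

The matrix $\nabla^2l-I$ vanishes at $0$ and has rank at most $K/\omega$. We may therefore take
$$D=2\|a\|\le\sqrt{8\Delta},\qquad L_1=102D\sqrt{K/\omega},\qquad L_0=c_0^2+D+51D^2 .$$
These are polynomially bounded in $K$, because $Q\le(6K+60)^7$ and $c_0^2\le(K+1)D$.

### E.3 A random dataset

For $j\in[K]$ and $u\in[S]$, draw independent uniform pointers $\pi_j(u)\in[S]$. Put $M_j=mn_j$. Independently, draw independent thresholds $\tau_j(u)$ as follows. With probability $1-1/(10K)$ the threshold equals $M_j$, and otherwise it is uniform on $\{0,\dots,M_j-1\}$.

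Number the records of each team. In record $h$ of the team that owns layer $j$, set $\zeta_j(u)=\pi_j(u)$ if $h\le\tau_j(u)$, and leave it undefined otherwise. In the other team's records, $\zeta_j$ is empty. The link of a word ending in $u$ then has weight $\tau_j(u)/M_j$ in $f$.

Define the path
$$p_0=1,\qquad p_j=\pi_j(p_{j-1}),\qquad P_j=(p_0,\dots,p_j).$$
Let $\mathcal G$ be the event that $\tau_j(p_{j-1})=M_j$ for every $j$. Its probability is at least $9/10$.

**Lemma 5.** On $\mathcal G$, the minimizer is $x^*=(a_jv_{P_j})_{j=0}^K$, and $f(0)-f^*\le\Delta$.

*Proof.* Dropping the links off the path gives $f(x)\ge F(y)\ge F(a)$, where $y_j=\langle v_{P_j},x^j\rangle$. The proposed point lies in $\mathcal X$. At that point, every link with $W\ne P_{j-1}$ has
$$\langle e_W,x\rangle\le2\omega a_{j-1}\le c_j,$$
so it contributes nothing. The value of $f$ there is thus $F(a)$. The gap bound follows from (9). ∎

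### E.4 Privacy hides a typical pointer

Run any $(\varepsilon,\delta)$-DP protocol on this dataset. Let $\mathsf U$ be the uniform law on $[S]$.

**Lemma 6.** Let $Y$ be a function of the transcript and of $\pi_1,\dots,\pi_{j-1}$. Then
$$\frac1S\sum_{u\in[S]}\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\pi_j(u)\mid Y),\mathsf U\big)\le\frac2{5K}.$$

*Proof.* Write $M=M_j$ and $\tau=(\tau_j(u))_u$. Put $r_h=\mathbb P\{\tau(u)=h\}\ge1/(10KM)$. Let $\mathsf K_\tau$ be the law of $(Y,\pi_j)$ given $\tau$, and let $\mathsf P_{u,h}$ be its law given only $\tau(u)=h$.

Fix $h\in[M]$. Obtain $\tau'$ from $\tau$ by lowering every entry equal to $h$ to $h-1$. This changes only record $h$ of one team. Applying DP and averaging over the other variables gives
$$\mathsf K_\tau(\mathcal O)\le e\,\mathsf K_{\tau'}(\mathcal O)+\delta\qquad\text{for all }\mathcal O.$$
Hence $\mathsf K_\tau=\varphi_\tau\mathsf K_{\tau'}+\mathsf R_\tau$, where $0\le\varphi_\tau\le e$ and $\mathsf R_\tau$ is a nonnegative measure of mass at most $\delta$.

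Define
$$\xi_u=\frac{\mathbf 1\{\tau(u)=h\}}{r_h}-\frac{\mathbf 1\{\tau(u)=h-1\}}{r_{h-1}} .$$
Then $\mathsf P_{u,h}-\mathsf P_{u,h-1}=\mathbb E[\xi_u\mathsf K_\tau]$. Also $\mathbb E|\xi_u|=2$ and $\mathbb E\xi_u^2\le20KM$. Given $\tau'$, the $\xi_u$ are independent with mean zero.

For each outcome $o$, choose signs $\sigma_u$ depending only on $(o,\tau')$ so that the following equality holds. Cauchy–Schwarz then gives
$$\sum_u\big|\mathbb E[\xi_u\varphi_\tau(o)\mid\tau']\big|=\mathbb E\Big[\varphi_\tau(o)\sum_u\sigma_u\xi_u\Bigm|\tau'\Big]\le e\Big(\sum_u\mathbb E[\xi_u^2\mid\tau']\Big)^{1/2}.$$
Integrate against $\mathsf K_{\tau'}$ and average over $\tau'$. The remainders $\mathsf R_\tau$ contribute total mass at most $2S\delta$. Thus
$$\frac1S\sum_u\mathrm{TV}(\mathsf P_{u,h},\mathsf P_{u,h-1})\le\delta+\frac e2\sqrt{\frac{20KM}S}\le\delta+\frac1{10Kmn}\le\frac1{5Kmn}.$$

Put $\beta_u=\sum_{h=1}^M\mathrm{TV}(\mathsf P_{u,h},\mathsf P_{u,h-1})$. Since $M\le mn$, the average of $\beta_u$ over $u$ is at most $1/(5K)$.

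The law of $(Y,\pi_j)$ is a mixture of the $\mathsf P_{u,h}$, so it is within $\beta_u$ of $\mathsf P_{u,0}$. Under $\mathsf P_{u,0}$, no record contains $\pi_j(u)$. That pointer is then uniform and independent of $Y$. The two marginal laws of $Y$ also differ by at most $\beta_u$. Therefore
$$\mathrm{TV}\big(\mathrm{Law}(Y,\pi_j(u)),\ \mathrm{Law}(Y)\otimes\mathsf U\big)\le2\beta_u .$$
Averaging over $u$ proves the lemma. ∎

### E.5 One layer per round

For $0\le t\le K-1$, put
$$\mathsf d_t=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(p_{t+1}\mid\mathcal T_t,P_t),\mathsf U\big).$$
Then $\mathsf d_0=0$. We show that $\mathsf d_t\le\mathsf d_{t-1}+2/(5K)$ for $t\ge1$.

Let $A$ consist of the pointers, thresholds and private coins of the team that owns layer $t+1$. Let $A'$ be the same data for the other team, which owns layer $t$. The variables $A$, $A'$ and the public coins are independent.

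Put $Z=(\mathcal T_{t-1},P_{t-1})$. After the public coins, $Z$ can be revealed one item at a time. Each item is a function of earlier items and of only one of $A,A'$. Hence $A$ and $A'$ are independent given $Z$.

Let $Y$ consist of $Z$ and the round-$t$ messages of the first team. It is a function of $(Z,A)$. The other team's round-$t$ messages and $p_t$ are functions of $(Z,A')$. Conditional independence has two consequences:

- The law of $A$ given $(\mathcal T_t,P_t)$ equals its law given $Y$.
- The law of $p_t$ given $Y$ equals its law given $Z$.

Write $g(Y,u)=\mathrm{TV}(\mathrm{Law}(\pi_{t+1}(u)\mid Y),\mathsf U)\in[0,1]$. These two facts and Lemma 6 give
$$\mathsf d_t=\mathbb Eg(Y,p_t)\le\mathsf d_{t-1}+\frac1S\sum_u\mathbb Eg(Y,u)\le\mathsf d_{t-1}+\frac2{5K}.$$
Thus $\mathsf d_{K-1}\le2/5$. No function of $\mathcal T_{K-1}$ can equal $p_K$ with probability greater than $2/5+1/S<1/2$.

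Suppose now that a protocol with at most $K-1$ rounds has the accuracy in Theorem 3. On $\mathcal G$, Lemma 5 and Markov's inequality give $f(x)-f^*\le4\alpha$ with conditional probability at least $3/4$. In that event, strong convexity yields
$$\|x^K-a_Kv_{P_K}\|\le\sqrt{8\alpha}=a_K/4 .$$
Distinct vectors $a_Kv_W$ are at distance at least $a_K$. The one nearest to $x^K$ therefore identifies $P_K$. This recovers $p_K$ from $\mathcal T_{K-1}$ with probability at least $\frac9{10}\cdot\frac34>\frac12$, a contradiction. ∎
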